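# Synthesis of desynchronisable supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor is designed to interact synchronously with its plant, but it is implemented over a network that delays and reorders messages. Beohar and Cuijpers gave conditions on a synchronous closed loop under which unbounded bags can be inserted harmlessly, but no method for obtaining a supervisor that meets them. We solve this synthesis problem for finite deterministic plants with forbidden and marked states, all of whose events are communicated. We require the asynchronous closed loop to be race-free: any two steps available to the plant commute, unless they are mutually exclusive outputs. With unbounded bags in both directions, there is a maximally permissive safe, nonblocking and race-free supervisor whenever there is any. Its language need not be regular, yet it is decidable in doubly exponential time. Moreover, it is the union of the languages of the *finite* safe and nonblocking supervisors that satisfy the conditions of Beohar and Cuijpers, with the diamond property waived for exclusive outputs. Existence of a supervisor satisfying their original conditions is decidable as well. If race-freedom is replaced by branching bisimilarity alone, existence becomes undecidable.

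## 1 Introduction

Supervisory control theory [17] computes a controller from a model of the machine to be controlled. Its basic ingredients are the following.

- The *plant* is an automaton that accepts *commands* and produces *observations*.
- The *requirement* forbids some states of the plant, and marks others of which one must always remain reachable.
- The *supervisor* issues commands and cannot prevent observations.
- The *closed loop* is the synchronous composition of plant and supervisor.

The central result of the theory is that a maximally permissive supervisor exists and can be computed. In an implementation, however, messages spend time in buffers, and the computed supervisor may fail. This is the inexact synchronisation problem [9].

One response is to include the buffers in the synthesis. Balemi [1, 2] obtained supremal delay-insensitive supervisors when one command is in transit. His algorithms for longer, order-preserving delays need assumptions on the plant. Most later work bounds the delay [7, 14, 20], so that the problem is finite and the supervisor depends on the bound; see [21] for a survey. For unbounded buffers, related problems are undecidable. Examples are the existence of a partner for an open Petri net [15] and synchronisability over queues [10].

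A second response, rooted in delay-insensitive circuits [19], is to identify synchronous designs that buffers cannot disturb [3, 4, 11]. Beohar and Cuijpers [3] call such closed loops *desynchronisable*. For bags they gave three sufficient conditions: well-posedness, the reordering property and the diamond property. They later characterised desynchronisability for half-duplex queues [4]. Realisability over bags has since been shown decidable for a class of global protocols [8]. All these results test a given design. They do not say what to do when the test fails, and [3] expects ordinary synthesis to have difficulty attaining the last two conditions.

In this paper we join the two approaches. We show that one can decide whether a finite deterministic plant has a safe and nonblocking supervisor meeting the three conditions, and construct one if so. We also show that the conditions are complete for race-free control, once the plant is allowed to choose between exclusive observations. Every trace of any race-free solution, even one with infinitely many states, is a trace of a finite solution that meets them. The set of these traces is the maximally permissive behaviour, and it is decidable. We assume no bound on the delay and no commutation property of the plant.

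The difficulty is that a supervisor can learn about the plant by counting messages, so its knowledge has no finite range. We show that it never has to keep counting. Once many copies of a message can be in transit, they lie on a cycle of the plant, and in the absence of races this cycle persists forever. Such commands can then be postponed, and such observations eventually carry no information.

### 1.1 Architecture

We use the architecture of [3]: one bag carries commands and another carries observations. A message stays in its bag until the receiver accepts it. Two of the abstraction schemes of [3] are used to compare this system with the synchronous closed loop.

- **M1** hides all interactions between the plant and the bags. This is the scheme studied in [3].
- **M3** hides all receptions. This is the scheme of [4, 10, 11].

Under M1 a choice of the plant between two observations is a hidden choice, which in general breaks branching bisimilarity. We therefore prove the general result for M3 and obtain M1 as a special case.

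### 1.2 Outline

Section 2 fixes notation and Section 3 states the control problem. Section 4 relates asynchronous runs to synchronous ones. Section 5 computes the maximally permissive supervisor. Section 6 constructs desynchronisable supervisors and proves the main theorem. Section 7 gives the negative results, and Section 8 concludes.

## 2 Background

Let $\Sigma$ be the disjoint union of finite sets $A$ of commands and $B$ of observations. We write $a,c$ for commands, $b$ for observations and $x,y$ for either.

An *automaton* has an initial state and a partial deterministic transition function. The state reached from $q$ by the word $w$ is written $qw$. The letter $x$ is *enabled* at $q$ if $qx$ is defined. A *trace* is a word defined at the initial state.

**Definition 2.1.** A *burst* from $q$ is a word of observations defined at $q$. Two distinct letters *commute* at $q$ if $qxy$ and $qyx$ are defined and equal. Two distinct observations are *exclusive* at $q$ if no burst from $q$ contains both.

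In sums and inequalities a word stands for its multiset of letters, an element of $\mathbb N^\Sigma$. For finite $Q$, a set $V\subseteq Q\times\mathbb N^\Sigma$ is *downward closed* if $(r,\mu)\in V$ and $\mu'\le\mu$ imply $(r,\mu')\in V$. By Dickson's lemma, every decreasing sequence of such sets is eventually constant. We also use the following pigeonhole fact.

> **(P)** In an automaton with $n$ states, a path with $n$ occurrences of $x$ has a segment that is a cycle and contains $x$.

We only need branching bisimilarity between a system $T$ with hidden steps and an automaton $S$ with initial state $s_0$. Since $S$ is deterministic and has no hidden steps, it amounts to the following condition.

> **(B)** If $T$ reaches a state by a run with visible word $w$, then $w$ is a trace of $S$, and that state can perform, after hidden steps, every letter enabled at $s_0w$.

The bisimulation relates the state reached to $s_0w$.

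## 3 Supervisory control over bags

A *plant* $P$ is a finite automaton with state set $Q$, initial state $q_0$, and sets of *forbidden* and *marked* states. Throughout, $n=|Q|$.

**Definition 3.1.** A *supervisor* is a possibly infinite automaton $S$, with all states reachable from its initial state $s_0$, together with a map $\pi$ from its states to $Q$ such that

- $\pi(s_0)=q_0$, and $\pi(sx)=\pi(s)x$ whenever $sx$ is defined;
- every observation enabled at $\pi(s)$ is enabled at $s$.

It is *safe* if no $\pi(s)$ is forbidden. It is *nonblocking* if every state can reach a state $s$ with $\pi(s)$ marked.

Thus, as in [3, Section 4], a supervisor is isomorphic to its synchronous closed loop. This closed loop is well posed, meaning that each party accepts what the other can send. Conversely, the closed loop of any well-posed pair is a supervisor in our sense. The remaining conditions of [3] now read as follows.

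**Definition 3.2.** A supervisor has

- the *reordering property* if $sa$ is defined whenever $\pi(s)a$ is defined and $s\alpha a$ is defined for some $\alpha\in A^*$;
- the *diamond property* if any two distinct letters enabled at a state $s$ commute at $s$;
- the *weak diamond property* if any two such letters commute at $s$ or are exclusive observations at $\pi(s)$.

The reordering clause of [3] for observations holds automatically. The weak diamond property is our relaxation. It admits, for instance, a machine that reports either success or failure.

**Definition 3.3.** A *view* is a pair $(r,\mu)\in Q\times\mathbb N^\Sigma$ of a plant state and the contents of the bags. The *plant steps* are

- receiving $a$, which leads to $(ra,\mu-a)$ and requires that $ra$ is defined and $\mu(a)>0$;
- sending $b$, which leads to $(rb,\mu+b)$ and requires that $rb$ is defined.

A letter is *available* in a view if its plant step is possible. The *asynchronous closed loop* has configurations $(r,\mu,s)$ and starts in $(q_0,0,s_0)$. Besides plant steps it has supervisor steps, which send a command enabled at $s$, or receive from the bag an observation enabled at $s$.

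Bags are unbounded unless stated otherwise; a full bounded bag blocks the sender. A supervisor is *desynchronisable* under M1 or M3 if the asynchronous closed loop, with the corresponding steps hidden, is branching bisimilar to $S$.

**Definition 3.4.** A view $(r,\mu)$ has a *race* if two distinct available letters neither commute at $r$ nor are exclusive observations at $r$. It is *faulty* if it has a race or $r$ is forbidden. A *solution* is a nonblocking supervisor whose asynchronous closed loop reaches no faulty view.

A *strict solution* is a solution for the plant in which, in addition, every state with two enabled, non-commuting observations is forbidden.

Under a strict solution any two available plant steps commute. This is a strong form of confluence [12] for the steps hidden by M1. Note that Definition 3.4 imposes no commutation on the supervisor itself.

## 4 From synchrony to asynchrony, and back

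We begin with the sufficiency of the synchronous conditions. This is a variant of the desynchronisation theorems of [3, 4], included because we need it for the weak diamond property.

**Proposition 4.1.** A safe and nonblocking supervisor with the reordering and weak diamond properties is a solution. It is desynchronisable under M3 for all positive bag sizes, finite or infinite.

*Proof.* Let a run reach $(r,\mu,s)$, and let $w$ be its sequence of sent messages. We show by induction that there are a supervisor state $s'$ and words $\alpha\in A^*$, $\beta\in B^*$ with
$$\pi(s')=r,\qquad \mu=\alpha+\beta,\qquad s'\alpha=s_0w=s\beta .$$
Each case applies the weak diamond property once per letter passed.

- The supervisor sends $a$. Then $sa\beta=s\beta a$, and we append $a$ to $\alpha$.
- The plant sends $b$. Then $b$ is enabled at $s'$ and $s'b\alpha=s'\alpha b$. We append $b$ to $\beta$.
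- The plant receives $a$. Write $\alpha=\alpha_1a\alpha_2$ with $a$ not in $\alpha_1$. By reordering, $a$ is enabled at $s'$. Hence $s'a\alpha_1\alpha_2=s'\alpha$.
- The supervisor receives $b$. Write $\beta=\beta_1b\beta_2$ with $b$ not in $\beta_1$. At each point of $\beta_1$, the rest of $\beta$ shows that $b$ and the next letter are not exclusive. Hence $sb\beta_1\beta_2=s\beta$.

Every available letter is thus enabled at $s'$, so the view is not faulty. Receiving $\alpha$ and $\beta$ empties the bags and puts the parties in the states $\pi(s_0w)$ and $s_0w$. Every letter enabled at $s_0w$ can then be sent, which proves (B). ∎

We now turn to arbitrary solutions. We often use *monotonicity*: adding messages to a view disables no plant step and removes no fault. Call a view *sound* if no faulty view is reachable from it by zero or more plant steps.

**Lemma 4.2.** Let $x$ be available in a sound view $(r,\mu)$. Let $z$ be a sequence of plant steps from this view that does not contain $x$. Suppose that $x\in A$, or $z\in A^*$, or some burst from $r$ begins with $z$ and contains $x$. Then $x$ stays available along $z$, and $rxz_1=rz_1x$ for every prefix $z_1$ of $z$.

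*Proof.* The letter $x$ and the first letter of $z$ are distinct and available, and they are not exclusive observations. So they commute. The hypotheses hold again after that first letter. ∎

The next lemma is a form of Keller's theorem [13].

**Lemma 4.3.** Let $(p,0)$ be sound and let $m\le\beta$ be bursts from $p$. Then there is a word $m'$ with $m+m'=\beta$ and $pmm'=p\beta$.

*Proof.* Let $m$ begin with $b$, and write $\beta=\beta_1b\beta_2$ with $b$ not in $\beta_1$. Lemma 4.2 gives $pb\beta_1\beta_2=p\beta$. Continue by induction from $pb$. ∎

Let $u$ be a trace of $P$. A *view of $u$* is a view reached by a run in which the supervisor steps spell $u$. This notion does not depend on the supervisor, and $(q_0u,0)$ is always a view of $u$.

**Lemma 4.4 (Catching up).** Suppose that no prefix of $u$, including $u$, has a faulty view. For every view $(r,\mu)$ of $u$ there are $\alpha\in A^*$ and $\beta\in B^*$ with $\mu=\alpha+\beta$ and $r\alpha=q_0u\beta$.

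*Proof.* We use induction on the run. Let $v$ be the supervisor's history so far, let $p=q_0v$, and suppose that $r\alpha=p\beta$.

- The plant receives $a$. Lemma 4.2 moves the first $a$ of $\alpha$ to the front.
- The plant sends $b$. Lemma 4.2 gives $rb\alpha=r\alpha b=p\beta b$.
- The supervisor sends $a$. Lemma 4.2, applied to the view $(p,a)$ of $va$, gives $pa\beta=p\beta a=r\alpha a$.
- The supervisor receives $b$. Apply Lemma 4.3 to $b\le\beta$. ∎

So under a solution the bags can always be emptied, and whenever they are empty the plant is in the state $\pi(s)$. In particular, the asynchronous closed loop can always reach a marked state.

**Proposition 4.5.** A strict solution is desynchronisable under M1, for an unbounded observation bag and a command bag of any positive size.

*Proof.* Consider a run with visible word $u$, and put $p=q_0u$. The plant can silently receive the word $\alpha$ of Lemma 4.4 and arrive at $p\beta$. The supervisor can then send any enabled command. An observation $b$ enabled at $p$ is either in $\beta$ or, by strictness, commutes with the successive letters of $\beta$. In the second case the plant can send it. This proves (B). ∎

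The restriction on the observation bag is needed, and it is also needed in the main theorem of [3]. Take a one-state plant with loops for a command and two observations $b,b'$, supervised by a copy of itself. All three conditions hold. Yet the plant can silently fill a finite bag with $b$, and then $b'$ cannot be the next visible letter.

## 5 The maximally permissive supervisor

We describe the supervisor's knowledge by sets of views, as is usual for games of incomplete information [18].

**Definition 5.1.** A *position* is a pair $(p,V)$, where $V$ is a downward closed set of views that contains $(p,0)$ and is closed under plant steps. For $x$ enabled at $p$, put $(p,V)x=(px,V\cdot x)$, where

- $V\cdot b=\{(r,\mu):(r,\mu+b)\in V\}$;
- $V\cdot a$ is the downward closure of the views reachable by plant steps from some $(r,\mu+a)$ with $(r,\mu)\in V$.

The initial position $k_0$ consists of $q_0$ and the downward closure of the views of the empty word. We write $(p,V)\sqsubseteq(p,V')$ if $V\subseteq V'$. A position $(p,V)$ is *marked* if $p$ is.

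The following facts are immediate from monotonicity.

- **(F1)** $k_0u=(q_0u,V(u))$, where $V(u)$ is the downward closure of the views of $u$.
- **(F2)** Moves preserve $\sqsubseteq$. We have $V\cdot b\subseteq V\subseteq V\cdot a$ and $V\cdot ba\subseteq V\cdot ab$. For $w\in A^*$ or $w\in B^*$, the set $V\cdot w$ depends only on the multiset of $w$.
- **(F3)** $V\cdot b=V$ holds exactly when $V$ is closed under adding $b$. In that case every $V\cdot x$ has the same property.

**Definition 5.2.** A set $X$ of positions is *viable* if no member contains a faulty view, $X$ is closed under enabled observations, and every member has a path inside $X$ to a marked position. The union $W$ of all viable sets is viable. Let $K$ be the set of words whose path from $k_0$ lies entirely in $W$.

By (F1), the positions of the traces of a solution form a viable set. Conversely, if $k_0\in W$, the part of $W$ reachable from $k_0$ is a solution with language $K$. Hence $K$ is the set of all traces of solutions, and if it is nonempty it is the language of a maximally permissive solution. It remains to decide $K$.

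**Lemma 5.3.** If $\delta\in A^*$ and $k\delta\sqsubseteq l\in W$, then $k\in W$. Moreover, $kb\delta\sqsubseteq lb\in W$ for every observation $b$ enabled at $k$.

*Proof.* Let $k=(p,V)$. The view $(p,\delta)$ belongs to $V\cdot\delta$ and is therefore sound. Lemma 4.2 gives $pb\delta=p\delta b$, and (F2) gives $kb\delta\sqsubseteq k\delta b\sqsubseteq lb$.

So the set of all $k$ satisfying the hypothesis, for some $\delta$ and $l$, is closed under observations. By (F2) its members contain no faulty view. From $k$, the word $\delta$ followed by a path of $l$ in $W$ to a marked position stays in this set. The set is thus viable. ∎

**Definition 5.4.** Let $u\in K$.

- A command $c$ is *idle* after $u$ if $u$ has a view $(q_0u,\gamma)$ in which $\gamma$ consists of commands and contains $c$.
- An observation $b$ is *idle* after $u$ if $V(u)\cdot b=V(u)$.

Let $I(u)$ be the set of letters idle after $u$. We call $u$ *calm* if each of its views contains fewer than $n$ copies of each letter outside $I(u)$.

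The set $I(u)$ can only grow when $u$ is extended. For observations this is (F3). For commands, the view $(q_0u,\gamma)$ can follow the supervisor step by step while $\gamma$ stays in the bag.

**Lemma 5.5 (Overflow).** If a view of $u\in K$ contains at least $n$ copies of $x$, then $x\in I(u\beta')$ for some burst $\beta'$ from $q_0u$.

*Proof.* Let $(r,\mu)$ be the view and $p=q_0u$. Take $r\alpha=p\beta$ from Lemma 4.4.

If $x$ is a command, (P) gives $\alpha=\alpha_1\gamma\alpha_2$, where $\gamma$ contains $x$ and $r\alpha_1\gamma=r\alpha_1$. Let the plant receive $\alpha_1\alpha_2$ and the supervisor receive $\beta$. This shows that $(p\beta,\gamma)$ is a view of $u\beta$.

If $x$ is an observation, (P) gives $\beta=\beta_1\gamma\beta_2$, where $\gamma$ contains $x$ and $p\beta_1\gamma=p\beta_1$. The sets $V(u\beta_1\gamma^j)$ decrease with $j$, so one of them satisfies $V\cdot\gamma=V$. By (F2), $V\cdot\gamma\subseteq V\cdot x\subseteq V$. Hence $V\cdot x=V$. ∎

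**Lemma 5.6 (Postponement).** Let $ut\in K$. Let $\delta$ be the subsequence of $t$ formed by the commands in $I(u)$, and let $t'$ be the rest of $t$. Then $ut'\delta\in K$ and $q_0ut'\delta=q_0ut$.

*Proof.* Put $\Gamma=I(u)\cap A$. It suffices to justify a single exchange. So let $vcxv'\in K$, where $v$ extends $u$, $c\in\Gamma$ and $x\notin\Gamma$. Put $p=q_0v$.

There is a view $(p,\gamma)$ of $v$ in which $\gamma$ contains $c$ and has all its letters in $\Gamma$. Then $(pc,\gamma-c)$ is also a view of $v$. By Lemma 4.4, some ordering $\alpha$ of $\gamma-c$ satisfies $pc\alpha=p$.

If $x$ is an observation, consider the view $(pc,\gamma)$ of $vc$. If $x$ is a command, consider the view $(pc,\gamma+x)$ of $vcx$. In both cases $x$ is available, and by Lemma 4.2 it stays available while the plant receives $\alpha$. The plant is then at $p$, with both $c$ and $x$ available. Hence $pxc=pcx$.

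By (F2), $k_0vxc\sqsubseteq k_0vcx$, and this relation is preserved along $v'$. Lemma 5.3 places $k_0vx$, $k_0vxc$ and all later positions in $W$. So $vxcv'\in K$, with the same final plant state. ∎

Call a position $(p,V)$ *$N$-bounded* if

- every view in $V$ has fewer than $N$ copies of each command, and
- $(r,\mu)\in V$ and $\mu(b)\ge N$ imply $(r,\mu+b)\in V$.

Such a position is determined by $p$ and the views with all entries at most $N$. So there are at most $n2^{n(N+1)^{|\Sigma|}}$ of them.

**Lemma 5.7 (Finite knowledge).** Let $u\in K$, and put
$$E=|u|+(|\Sigma|+1)n^3,\qquad h=n+E,\qquad N=n(h|A|+E+3).$$
Then the path of $u$ from $k_0$ lies in a viable set of $N$-bounded positions.

*Proof.* We construct a sublanguage $K'$ of $K$. Ordinarily it sends a command only when the history is calm and the command is not idle. Idle commands may still be needed to reach a marked state, and the first step bounds their number.

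*Step 1: stages.* For $v\in K$ put
$$R(v)=\{q_0vt:\ vt\in K\text{ and }t\text{ contains no command of }I(v)\}.$$
Suppose that $vx\in K$ and $I(vx)=I(v)$. If $x$ is not an idle command, then $R(vx)\subseteq R(v)$. If it is, Lemma 5.6 gives $R(vx)\subseteq R(v)x$, the set of $x$-successors of states in $R(v)$. In both cases $|R(vx)|\le|R(v)|$, and if the sizes agree then the inclusion is an equality.

Call $(I(v),|R(v)|)$ the *stage* of $v$. Along a word of $K$ no stage is re-entered, and there are at most $(|\Sigma|+1)n$ stages.

A *correction* at $v$ is a word $\delta$ of commands in $I(v)$ such that $v\delta\in K$ and $R(v)\delta$ contains a marked state. Let $e(v)$ be the least length of a correction, or $\infty$ if there is none.

If $e(v)$ is finite, then $e(v)<n^2$. Indeed, let $p\in R(v)$ with $p\delta$ marked. If $|\delta|\ge n^2$, the pair of states reached from $(q_0v,p)$ repeats along $\delta$. Cutting out the repetition gives a shorter correction, by (F2) and Lemma 5.3.

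For a step that does not change the stage we have the following.

1. $e(vb)\le e(v)$ for an observation $b$, since $R(vb)=R(v)$ and $v\delta\in K$ implies $vb\delta\in K$ by Lemma 5.3.
2. $e(vc)<e(v)$ if $c$ begins a shortest correction, since $R(vc)=R(v)c$.
3. If $e(v)=0$ and $x$ is not an idle command, then $e(vx)=0$, since $R(vx)=R(v)$.

*Step 2: the sublanguage.* Let $K'$ be the least set that contains the prefixes of $u$, is closed under enabled observations, and obeys the following rules for $v\in K'$.

- If $0<e(v)<\infty$, then $vc\in K'$, where $c$ begins a chosen shortest correction.
- If $e(v)\in\{0,\infty\}$ and $v$ is calm, then $va\in K'$ for every command $a\notin I(v)$ with $va\in K$.

In a word of $K'$, call a command *exceptional* if it lies in the common prefix with $u$ or is added by the first rule. Call it *ordinary* otherwise. By 1–3, the first rule is used fewer than $n^2$ times per stage beyond that prefix. So each word has at most $E$ exceptional commands.

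*Step 3: $K'$ is nonblocking.* Extend a given word of $K'$ to a word $v\in K'$ all of whose extensions in $K'$ have the same stage. All these extensions are calm, since otherwise a burst would enlarge $I$ by Lemma 5.5.

Suppose first that $e(v)=\infty$. Since $W$ is viable, Lemma 5.6 gives a word $vt'\delta\in K$ that ends in a marked state, where $t'$ has no idle commands and $\delta$ has only idle commands. Then $e(vt')$ is finite. The second rule lets us follow $t'$ until $e$ first becomes finite.

Once $e$ is finite, the first rule reduces it to $0$. Then $R$ contains a marked state, which is reached in $K$ by a word without idle commands. By 3 and the second rule, that word can be followed in $K'$. Hence the positions of the words of $K'$ form a viable set.

*Step 4: boundedness.* Just after an ordinary occurrence of $a$, every view has at most $n$ copies of $a$. So every view of a word $w\in K'$ has at most $h<N$ copies of each command.

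Now let $(r,\mu)\in V(w)$ with $\mu(b)\ge N$. Choose a run to a view $(r,\mu')$ of $w$ with $\mu'\ge\mu$. Cut this run just before the last ordinary command of $w$, or at its start if there is none.

If $b$ is idle at the cut, it is idle after $w$, and $(r,\mu+b)\in V(w)$ by (F3). Otherwise the bag holds fewer than $n$ copies of $b$ at the cut. After the cut the plant receives at most $h|A|+E+1$ commands, so its sends form at most $h|A|+E+2$ bursts. By the choice of $N$, one of these contains $n$ copies of $b$. By (P) it contains a cycle with $b$. Repeating that cycle only adds observations to the bag, so again $(r,\mu+b)\in V(w)$. ∎

**Theorem 5.8.** Given a plant and a word $u$, it is decidable in doubly exponential time whether $u\in K$. For a fixed alphabet, exponential time suffices. In particular, taking $u$ empty, existence of a solution is decidable.

*Proof.* Take $N$ from Lemma 5.7. Explore the positions reachable from $k_0$, discarding those that are not $N$-bounded. The position $k_0$ is $N$-bounded by (P), and observations preserve $N$-boundedness.

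To compute $V\cdot a$ for an $N$-bounded $V$, note that the plant steps involved receive at most $N|A|$ commands. As in Step 4, $V\cdot a$ is closed under adding $b$ to any view with at least $N'=N+n(N|A|+1)$ copies of $b$. Plant steps never remove observations. So $V\cdot a$ can be computed, and tested for $N$-boundedness, by a search on vectors truncated at $N'$.

Next, repeatedly delete positions that violate a clause of Definition 5.2. What remains is the greatest viable subset of the explored positions. By Lemma 5.7, it contains the path of $u$ exactly when $u\in K$. The running time is polynomial in $2^{n(N'+1)^{|\Sigma|}}$, and $N'$ is polynomial in the size of the input. ∎

## 6 Desynchronisable supervisors

Lemma 5.7 yields finite solutions, but these need not be desynchronisable, because their decisions may depend on the order in which observations arrive. We repair this in two steps.

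- We build an auxiliary controller whose decisions do not depend on that order.
- We take as supervisor the behaviour that this controller presents to the plant through the bags.

Fix $u\in K$ and a viable set $X$ of $N$-bounded positions containing its path. By (F2), Lemma 4.3 also holds for bursts from positions of $X$.

For $k\in X$, let $[k]$ be the set of positions that are reachable from $k$ by a burst and from which a burst leads back to $k$. Let $\Phi(k)$ be the set of observations that occur in bursts from $k$ to $k$. Call $k$ *terminal* if every burst from $k$ ends in $[k]$. Every burst extends to one that ends in a terminal position. Bursts from a terminal $k$ use only letters of $\Phi(k)$.

The next lemma transports cycles along paths, an idea familiar from persistent transition systems [5].

**Lemma 6.1.** Let $t$ be a path in $X$ from $k$, and let $t'$ be obtained by erasing the letters of $\Phi(k)$. Then $\Phi(k)\subseteq\Phi(kt)$, the word $t'$ is a path in $X$ from $k$, and $kt'\in[kt]$.

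*Proof.* We show by induction on $t$ that there is a cycle $\gamma$ at $l=kt$ whose set of letters is $\Phi(k)$ and which passes through $kt'$. For empty $t$, concatenate cycles at $k$. Now extend $t$ by a letter $x$, and write $l=(p,V)$.

If $x\in\Phi(k)$, Lemma 4.3 gives $m'$ with $x+m'=\gamma$ and $lxm'=l$. Then $m'\gamma x$ is the required cycle at $lx$.

If $x\notin\Phi(k)$, Lemma 4.2 gives $p\gamma_1x=px\gamma_1$ for every prefix $\gamma_1$ of $\gamma$. For a command $x$ we apply that lemma to the view $(p,x)$. For an observation $x$ we apply it to $(p,0)$, using the burst $\gamma x$.

Since $V\cdot\gamma=V$, the letters of $\gamma$ change neither $V$ nor $V\cdot x$, by (F2) and (F3). So $l\gamma_1x=lx\gamma_1$. Hence $\gamma$ is a cycle at $lx$ that passes through $kt'x$. This position is in $X$ because $X$ is closed under observations. ∎

Two bursts $m,m'$ from $l\in X$ are *compatible* if some burst $\beta$ from $l$ satisfies $m\le\beta$ and $m'\le\beta$. A *candidate* at $l$ is a burst from $l$ that has length at most $|X|$, contains no letter of $\Phi(l)$, and ends in a terminal position. We fix the following families.

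- $M(l)$ is a maximal set of pairwise incompatible candidates.
- For $b$ enabled at $l$, $M(l,b)$ is a maximal pairwise incompatible set consisting of the one-letter burst $b$ and candidates.

**Lemma 6.2.** Every burst $\beta$ from $l$ is compatible with a member of each of these families.

*Proof.* Extend $\beta$ to a burst $\beta_1$ that ends in a terminal position. Erase $\Phi(l)$ using Lemma 6.1, and cut out cycles. This gives a candidate $m_1\le\beta_1$.

By maximality, $m_1$ is compatible with a member $m$ of the family, possibly itself. Let the burst $\beta_2$ witness this. By Lemma 4.3, $\beta_1$ and $\beta_2$ can be reordered as bursts $m_1z_1$ and $m_1z_2$. Since $lm_1$ is terminal, $z_1$ extends to a cycle $z_1z$ of observations at $lm_1$. The burst $m_1z_1zz_2$ is at least $\beta$ and at least $m$. ∎

**Lemma 6.3.** From $X$ and $u$ one can construct a finite, safe and nonblocking supervisor that has the reordering and weak diamond properties and has $u$ as a trace.

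*Proof.* *Step 1: the controller.* The controller $C$ works in rounds and keeps a current position $l\in X$. Each round has a *plan*, which is a path in $X$. The first round starts at $k_0$ and has plan $u$. The controller processes its plan as follows, advancing $l$ by whatever it sends or removes.

- If the next letter is a command, $C$ sends it.
- If the next letter is an observation $b$, then $C$ waits until the bag contains a member of $M(l,b)$ and removes it. If that member is $b$, the plan continues. Otherwise the round ends.
- If the plan is finished, $C$ waits for a member of $M(l)$ and removes it, and the round ends.

Every round ends in a terminal position $k$. If a burst leads from $k$ to a marked position, $C$ stops for good. Otherwise it starts a new round with a fixed plan $t_k$. This plan is obtained from a path in $X$ to a marked position by erasing $\Phi(k)$. By Lemma 6.1, a burst leads from $kt_k$ to a marked position.

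Connect $C$ to the plant through the bags. The steps of $C$ spell a word of $K$, and the current view is a view of that word. So it is not faulty, and by Lemma 4.4 the observations in the bag can be ordered as a burst from $l$. Hence the bag contains at most one member of the family that $C$ waits for, and $C$ is deterministic.

Moreover, $C$ cannot make infinitely many consecutive steps. The empty burst is compatible with $b$, so it is not in $M(l,b)$. Thus a round after the first that removes no observation ends at $kt_k$, and then $C$ stops. Every reachable configuration therefore has a unique *completion*, obtained by running $C$ until it waits or stops.

*Step 2: the supervisor.* Let $S$ start in the completion of the initial configuration. For $x$ available in a state $s$, let $sx$ be the completion of the result of the plant step $x$. Let $\pi(s)$ be the plant state in $s$. Then $S$ is a safe supervisor.

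A plant step and a step of $C$ never disable each other, and they commute. Consequently, if a run from $s$ has plant steps $w$, with $C$ scheduled in any way, then $sw$ is defined and is the completion of the last configuration.

Two distinct letters enabled at $s$ are available in a view that is not faulty. Unless they are exclusive observations, the two plant steps commute. This gives the weak diamond property.

Receiving commands does not wake $C$. So if $s\alpha a$ is defined with $\alpha\in A^*$, then $a$ is already in the bag at $s$. This gives the reordering property.

The plant can perform $u$ in step with $C$, so $u$ is a trace of $S$.

*Step 3: $S$ is nonblocking.* Suppose that $C$ waits at $l=(p,V)$. By Lemma 4.4 the plant can receive all commands and arrive at $p\beta$, with $\beta$ in the bag. By Lemmas 6.2 and 4.3, it can then send further observations until the bag contains a member of the family. So $C$ can always be driven to the end of its current round.

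Let the last completed round end at the terminal position $k=(p,V)$. The plant can again receive all commands and arrive at some $p\beta$. Since $k$ is terminal, a burst takes it back to $p$. If $C$ has stopped, another burst leads to a marked state. Otherwise the plant performs $t_k$ in step with $C$, followed by a burst to a marked state.

*Step 4: finiteness.* Identify states of $S$ that have the same image under $\pi$ and the same set of possible continuations. The quotient keeps all the properties above. We show that it is finite.

The controller has finitely many control states, and command counts are below $N$. A round removes at most $L$ observations, where $L$ is $|X|$ plus the length of the longest plan. When a round ends at $k$, the observations left in the bag form a burst from $k$, so they lie in $\Phi(k)$. By Lemma 6.1, no later plan or candidate contains a letter of $\Phi(k)$.

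Hence the continuations of a state do not change if the bag discards every copy of an observation beyond the $L$-th. With this truncation the automaton is finite and computable, and minimising it gives the quotient. ∎

We can now state the main theorem.

**Theorem 6.4.** For every plant and every word $u$, the following are equivalent.

1. $u$ is a trace of some solution, with any number of states.
2. $u$ is a trace of a finite, safe and nonblocking supervisor with the reordering and weak diamond properties.

If there are such words, they form the language of a maximally permissive solution. The conditions are decidable in doubly exponential time. When they hold, a supervisor as in 2 can be constructed, and it is desynchronisable under M3 for all positive bag sizes.

*Proof.* Lemmas 5.7 and 6.3 show that 1 implies 2. Proposition 4.1 gives the converse and desynchronisability. The words in question form $K$. Theorem 5.8 decides $K$, and its algorithm supplies the set $X$. ∎

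**Corollary 6.5.** A plant has a safe and nonblocking supervisor satisfying the three conditions of [3] if and only if it has a strict solution. This is decidable in doubly exponential time. If such a supervisor exists, a finite one can be constructed, and it is desynchronisable under M1 with an unbounded observation bag.

*Proof.* Forbid, in addition, the states with two enabled, non-commuting observations. A safe supervisor with the diamond property avoids these states, so it is a strict solution by Proposition 4.1.

Conversely, apply Theorem 6.4 to the modified plant with $u$ empty. In the supervisor obtained, any two enabled observations commute in the plant, so they are not exclusive. The weak diamond property is then the diamond property. Proposition 4.5 gives the last claim. ∎

## 7 Limits of synthesis

We first show that the finite supervisors of Theorem 6.4 cannot always be merged into one finite supervisor.

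**Proposition 7.1.** There is a four-state plant for which $K$ is not regular.

*Proof.* Take commands $a,c,d$ and one observation $b$. The transitions are
$$q_0c=q_1,\quad q_1b=q_0,\quad q_0a=q_1a=r,\quad rb=rc=rd=r,\quad q_0d=f .$$
The state $r$ is marked and $f$ is forbidden. No view of a word $ac^ib^j$ is faulty.

Until it receives $a$, the plant can send at most $i$ copies of $b$. If $j>i$, all views of $ac^ib^j$ therefore have state $r$, and $d$ is harmless. If $j\le i$, some view has state $q_0$, and $d$ leads to $f$. So $ac^ib^jd\in K$ exactly when $j>i$. ∎

For a given finite supervisor, the conditions of Definition 3.2 can be checked in polynomial time by graph searches. Deciding $K$ is provably harder.

**Proposition 7.2.** Deciding whether $u\in K$, with the plant and its alphabet as part of the input, is EXPTIME-hard.

*Proof.* We reduce from acceptance by an alternating Turing machine that uses $\ell\ge3$ cells, with $\ell$ in unary, and halts on every branch [6].

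Let the automaton $Z$ record the machine state and the head position. For each move, the supervisor sends one command, which names the scanned symbol and, in an existential state, the chosen transition. The plant answers with one observation, which selects the transition in a universal state. Accepting states are marked.

Let $Z_i$ be a copy of $Z$ that also records cell $i$, and enters a forbidden state when the symbol in that cell is misreported. A new command $a_i$ leads from each other state of $Z_i$ to the corresponding state of $Z$.

The plant starts by reading $\ell-1$ commands $a_i$, recording only their number and the sum $\sigma$ of their indices. It then enters $Z_j$ with $j=\ell(\ell+1)/2-\sigma$, provided $1\le j\le\ell$. This plant has polynomial size.

Let $u=a_1\cdots a_\ell$. After $u$ the synchronous state is in $Z$. For every $i$ there is also a view in $Z_i$ with $a_i$ pending, and this view can follow all later moves until cell $i$ is misreported. As long as all reports are correct, no view is faulty. A false report produces a faulty view. Thus $u\in K$ exactly when the existential player can force acceptance. ∎

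Finally, race-freedom cannot be replaced by desynchronisability itself. The proof hides a computation in a mode that is entered through asynchrony, as Finkel and Lozes [10] do for queues.

**Theorem 7.3.** It is undecidable whether a plant, with one observation and no forbidden states, has a nonblocking supervisor that is desynchronisable with unbounded bags. This holds for M1 and for M3, and for finite as well as arbitrary supervisors.

*Proof.* We reduce from halting of a deterministic two-counter machine started with zero counters [16]. We may assume that its first instruction is an increment.

The commands are $a$, $a'$, $c_1$, $c_2$ and one letter $\theta$ for each machine transition. The only observation is $b$. The plant has two copies of the machine's control graph. They share only the halting location, which is the only marked state. The word $aa'$ leads from $q_0$ to the start of the first copy, and $a'a$ to the start of the second. Each transition $\theta$ becomes a path as follows.

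| Transition $\theta$ | First copy | Second copy |
|---|---|---|
| increment counter $i$ | $c_i\,\theta\,b$ | $\theta\,b$ |
| decrement counter $i$ | $\theta\,b$ | $\theta\,c_i\,b$ |
| counter $i$ is zero | $\theta\,b$ | $\theta\,b$, and after $\theta$ the command $c_i$ leads to a dead state |

Suppose the machine halts. Let the supervisor consist of the single word $w$ that follows the computation in the first copy. A plant in the first copy follows $w$. A plant in the second copy keeps the value of counter $i$ as the number of copies of $c_i$ in the bag. It therefore finds $c_i$ at every decrement and never at a zero test. In both copies the plant can send each $b$ once the preceding $\theta$ has been sent, and not earlier. So (B) holds under both schemes.

Conversely, let a nonblocking supervisor satisfy (B), and take a trace $w$ of it that ends in the marked state. If $w$ begins with $a'a$, it continues with $\theta b$ for an increment $\theta$. After $a'a\theta$ has been sent, the plant may receive $aa'$ and wait for a missing $c_i$. It cannot send $b$, which contradicts (B).

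So $w$ follows a path in the first copy. Let the plant enter the second copy, and suppose that the path contains an incorrect transition. At the first such transition, the plant either lacks $c_i$ for a decrement or can receive $c_i$ at a zero test. It is then unable to send the $b$ that the synchronous closed loop enables, which again contradicts (B). Hence $w$ describes a halting computation. ∎

## 8 Conclusions and future work

For finite deterministic plants with forbidden and marked states, race-free supervisory control over unbounded bags is decidable. The result relates to earlier work in three ways.

- The conditions of [3] were introduced as a test on a given closed loop. They can also be synthesised, and in their weak form they lose no trace of any race-free solution.
- Unlike synthesis for bounded delays [7, 14, 20], the construction gives one finite supervisor that is correct under M3 for all bag sizes. Unlike the algorithms of [2] for unbounded delays, it allows reordering and makes no commutation assumption on the plant.
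- For synthesis, confluence cannot simply be dropped in favour of branching bisimilarity, since existence then becomes undecidable.

Several questions remain. Membership in $K$ lies between EXPTIME-hardness and a doubly exponential upper bound, and we have given no lower bound for the mere existence of a solution. We have assumed that every event is communicated. We have also placed the requirement on the states of the plant, so a requirement automaton composed with the plant becomes subject to race-freedom too. Unobservable events, requirements on the supervisor's own order of events, and networks of several plants would each need new arguments.
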